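\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\gen}[1]{\langle A\mid #1\rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}

\begin{document}
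\begin{frontmatter}

\title{Characterization of tolerable two-sided multi-channel denial-of-service for linear plants, with or without acknowledgments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article determines which Denial-of-Service (DoS) budgets a linear plant can withstand when several sensor and actuator channels are attacked asynchronously and commands need not be acknowledged. A blocked actuator applies zero, and the attack obeys an average dwell time and finitely many linear duration budgets. The budgets are called tolerable if, after a small increase, exponential Input-to-State Stability (ISS) is achievable at a fixed rate for every burst size and dwell time. The controller and its sampling period may depend on these constants. First, tolerability is shown to be equivalent to an eigenvector test for the sensors together with the existence of a chain of invariant subspaces for the actuators. Both conditions admit finite tests, and their necessity holds for all deterministic causal controllers. Then, for one budget per channel and no acknowledgments, an actuator is shown to count exactly when some sensor responds to it and their two budgets add up to less than one. Finally, without acknowledgments, the tolerable budgets do not change if blocked sensors simply read zero and the controller is told nothing about which channels are blocked.
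\end{abstract}

\end{frontmatter}

\section{Introduction}

A Cyber-Physical System closes its feedback loop through communication links, and an attacker who jams those links can destabilize it without altering any message. With many sensors and actuators, the attacker also chooses which links to jam together. The designer therefore needs to know which combinations of attack budgets can be survived by some controller and which defeat every controller.

De Persis and Tesi \cite{DT} described DoS by its average frequency and duration. For one sensor channel and a controller located at the actuator, Feng and Tesi \cite{FT1} found the optimal bound on these quantities. They approached the same bound with a remote controller and an actuator buffer in \cite{FT2}, where independently attacked sensor and actuator channels are proposed for further study. Lu and Yang \cite{LY} gave sufficient conditions for several sensor channels with individual budgets. Recent switching observers also allow outputs that are not individually detectable \cite{SK}. Liu et al.\ \cite{Liu} treated simultaneous attacks on the input and output channels, and removed acknowledgments when only the output channel is attacked.

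For random losses, missing acknowledgments are known to destroy the separation principle \cite{Sch}. Epstein, Shi and Murray \cite{ESM} recovered the fate of a control packet from later measurements, and signalling through the plant is used in \cite{SM}. Alternating mode detection with control is also an established method for switched systems whose modes can be stabilized individually \cite{Eis}. Under multi-channel DoS, however, the attacker may never leave a mode that is both stabilizable and detectable.

The starting point of this article is the work of Basu and Kar \cite{BK}, in which several sensor channels and one actuator link are attacked. They introduce Full-Scale DoS (FSDoS), meaning that the actuator link or every sensor channel is blocked, and they recognize blocked sensors by a threshold on the received signal. Their conditions for ISS are sufficient conditions for one controller. They require each sensor alone to make the plant detectable, the attack to switch slowly, and the FSDoS duration to stay below a design-dependent bound. Their observer also uses the input that was actually applied.

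The contribution of this article is a necessary and sufficient condition for any number of channels on both sides and any finite family of linear duration budgets (Theorem~\ref{th:main}). Blocked actuators apply zero, the designer chooses the sampling period, and tolerability is meant as in Definition~\ref{def:tol}. The sufficiency proof gives a sampled-data controller. The necessity proof gives an attack against every deterministic causal controller. The condition has the following consequences.
\begin{enumerate}[label=(\roman*)]
\item For a controllable unstable plant with one actuator link and no acknowledgments, permanent FSDoS is the only obstruction other than loss of detectability (Corollary~\ref{cor:fsdos}).
\item For individual budgets, the condition reduces to inequalities on pairs of channels (Corollary~\ref{cor:indiv}). A sensor that sees only stable dynamics can be indispensable.
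\item Sensor and actuator attacks are not dual. Even with acknowledgments, stabilization can be impossible although every admissible attack leaves a controllable family of actuators (Example~\ref{ex:dual}).
\item Without acknowledgments, knowing which sensors are blocked does not enlarge the set of tolerable budgets (Theorem~\ref{th:silent}).
\end{enumerate}

Notation: $\|\cdot\|$ is the Euclidean norm, $\one$ is the vector of ones, and vector inequalities are componentwise. For a signal $g$, put $\|g_t\|_\infty\coloneqq\sup_{[0,t]}\|g\|$. Invariant means $A$-invariant, and $\gen{W}\coloneqq W+AW+\dots+A^{n-1}W$. The distance from $x$ to a subspace $V$ is $|x|_V$. The spectral subspace of $A$ for $\operatorname{Re}\lambda<0$ is $X^-$, and $|x|_-\coloneqq|x|_{X^-}$. The symbol $\col$ denotes vertical stacking.

\section{Preliminaries}

\subsection{System description}

Consider
\begin{equation}\label{eq:plant}
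\dot x=Ax+B_{\sigma(t)}u+w,\qquad y=C_{\sigma(t)}x+v,
\end{equation}
with state $x\in\R^n$, command $u\in\R^m$, and measurable, locally bounded disturbance $w$ and noise $v$. The attack $\sigma$ is right-continuous and piecewise constant, with values in a finite set $S$ of \emph{modes}. The controller receives $y(t)$ and a \emph{label} $\ell(\sigma(t))$, which represents everything the network reports about the attack. Except in Section~\ref{sec:silent}, the label determines the output matrix:
\begin{equation}\label{eq:label}
\ell(s)=\ell(s')\ \Longrightarrow\ C_s=C_{s'}.
\end{equation}

\subsection{Multi-Channel DoS and Full-Scale DoS}

The main instance of \eqref{eq:plant} is the \emph{channel model}. Let $B=[B^1\ \cdots\ B^{n_a}]$ and $C=\col(C^1,\dots,C^{n_s})$. The modes are all pairs $s=(\cI,\cJ)$, where $\cI$ is the set of free sensors and $\cJ$ is the set of free actuators. The matrices $C_s$ and $B_s$ are obtained by setting the other blocks to zero. The model is \emph{acknowledged} if $\ell(s)=(\cI,\cJ)$ and \emph{unacknowledged} if $\ell(s)=\cI$. The FSDoS modes of \cite{BK} are those with $\cI=\emptyset$ or $\cJ=\emptyset$. Sensor $i$ and actuator $j$ are \emph{linked} if $C^i(\lambda I-A)^{-1}B^j\not\equiv0$.

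\subsection{Assumptions: time-constrained DoS}

Fix a cost $c:S\to\R^{n_b}_{\ge0}$ and a budget $\rho\in\R^{n_b}_{\ge0}$. The following assumptions are the multi-channel forms of those in \cite{DT}.

\begin{assumption}[Frequency]\label{as:freq}
For all $t\ge\tau\ge0$, the attack has at most $\eta+(t-\tau)/\tau_D$ switches in $(\tau,t]$.
\end{assumption}

\begin{assumption}[Duration]\label{as:dur}
For all $t\ge\tau\ge0$, $\int_\tau^t c(\sigma(r))\,dr\le\zeta\one+(t-\tau)\rho$.
\end{assumption}

The attacks satisfying both form the class $\cD(\rho,\zeta,\eta,\tau_D)$, where $\zeta,\eta\ge0$ and $\tau_D>0$. A component of $c$ can be the indicator that one channel is blocked, the indicator of FSDoS, or the jamming power.

\begin{definition}
A set $R\subset S$ is \emph{sustainable} if some probability vector $p$ on $R$ satisfies $\sum_sp_sc(s)\le\rho$. A set $E\subset S$ is \emph{unavoidable} if it meets every sustainable set, that is, if $S\setminus E$ is not sustainable.
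\end{definition}

Each property is decided by a linear program. We assume that $S$ is sustainable, since otherwise no attack satisfies Assumption~\ref{as:dur}.

\begin{lemma}\label{lm:recur}
There is $\varepsilon>0$ such that, for all $\zeta,\eta,\tau_D$, there are $H,\delta>0$ with the following property. If $\sigma\in\cD(\rho+\varepsilon\one,\zeta,\eta,\tau_D)$ and $E$ is unavoidable, then every interval of length $H$ contains an interval of length $\delta$ on which $\sigma$ is constant with value in $E$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\subsection{Control objectives}

A \emph{controller} is a deterministic causal map from $(y,\ell\circ\sigma)$ to a locally integrable $u$, for which the closed loop has exactly one solution on every interval $[0,t)$. It may be nonlinear, time-varying, sampled or event-triggered, and its memory is unrestricted.

\begin{definition}\label{def:tol}
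The budget $\rho$ is \emph{tolerable} if there are $\varepsilon,\beta>0$ such that, for all $\zeta,\eta,\tau_D$, some controller and some constant $M$ give
\begin{equation}\label{eq:iss}
\|x(t)\|\le M\bigl(e^{-\beta t}\|x(0)\|+\|w_t\|_\infty+\|v_t\|_\infty\bigr)
\end{equation}
for all $t\ge0$, all $x(0),w,v$, and all $\sigma\in\cD(\rho+\varepsilon\one,\zeta,\eta,\tau_D)$.
\end{definition}

The margin $\varepsilon$ corresponds to the strict inequalities in \cite{DT,FT1,BK}. As in those articles, the burst constants $\zeta$ and $\eta$ are arbitrary. Here the controller may depend on them.

\section{Stabilizing control update policy}\label{sec:policy}

\subsection{Switching mode analysis}

Let $\cN_s$ be the unobservable subspace of $(A,C_s)$. Two modes are \emph{indistinguishable}, written $s\sim s'$, if
\[
\ell(s)=\ell(s')\quad\text{and}\quad\im(B_{s'}-B_s)\subset\cN_s .
\]
By \eqref{eq:label}, this is an equivalence relation. For a subspace $V$, define
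\begin{align*}
U_s(V)&\coloneqq\{u:(B_{s'}-B_s)u\in V\text{ for all }s'\sim s\},\\
\cB_s(V)&\coloneqq V+B_sU_s(V).
\end{align*}
Thus $U_s(V)$ consists of the commands whose effect modulo $V$ is determined by the class of $s$. Both subspaces increase with $V$ and depend on $s$ only through its class.

\begin{definition}
Let $V\subset W$ be invariant. A mode $s$ \emph{clears $W$ over $V$} if
\begin{equation}\label{eq:clear}
W=\gen{W\cap\cB_s(V)}.
\end{equation}
The set of such modes is $E(V,W)$.
\end{definition}

In words, $W/V$ is controllable by commands that have a known effect modulo $V$ and that keep the state in $W$. The second requirement protects earlier progress when the attacker interrupts a manoeuvre. The two conditions of this article are the following.
\begin{description}
\item[(O)] For every eigenvector $z\in\mathbb C^n$ of $A$ whose eigenvalue has nonnegative real part, the set $\{s:C_sz\ne0\}$ is unavoidable.
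\item[(C)] There are invariant subspaces $X^-=V_0\subset V_1\subset\dots\subset V_K=\R^n$ such that every set $E(V_{k-1},V_k)$ is unavoidable.
\end{description}

In the acknowledged channel model, put $\cJ^*(s)\coloneqq\cJ$. In the unacknowledged model, let $\cJ^*(s)$ be the set of free actuators that are linked to a free sensor. In both cases
\begin{equation}\label{eq:heard}
\cB_s(V)=V+\sum_{j\in\cJ^*(s)}\im B^j .
\end{equation}
Indeed, commands supported on $\cJ^*(s)$ have the same effect throughout the class of $s$. Blocking an actuator $j\in\cJ\setminus\cJ^*(s)$ does not change the class, so $u\in U_s(V)$ forces $B^ju_j\in V$.

\subsection{Control architecture}

Fix $\zeta,\eta,\tau_D$, take $\varepsilon,H,\delta$ from Lemma~\ref{lm:recur}, and let $\sigma\in\cD(\rho+\varepsilon\one,\zeta,\eta,\tau_D)$. Time is divided into \emph{phases} of length $H$. Each phase consists of \emph{blocks} of length $b\coloneqq H/\lceil2H/\delta\rceil$. Each block consists of $N_f$ \emph{frames}, and each frame of $\nu+1$ sampling periods, where $\nu\coloneqq(m+1)n$. The sampling period $\Delta=b/((\nu+1)N_f)$ is made small by taking $N_f$ large. The command is constant on each period.

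A frame is \emph{clean} if $\sigma$ is constant on it. At most $N\coloneqq\lfloor\eta+H/\tau_D\rfloor$ frames of a phase are not clean. Since $b\le\delta/2$, every phase contains, for every unavoidable $E$, a block on which $\sigma$ is constant with value in $E$.

Below, $d$ is a bound on $\|w\|+\|v\|$ that is unknown to the controller. The letters $L$ and $M$ denote constants that may change from line to line and do not depend on the state, the attack or the noise. \emph{The constants $L$ are also independent of $\Delta$, whereas $M$ may depend on $\Delta$.} All statements concern sufficiently small $\Delta$, and time is measured from the start of the phase.

\begin{lemma}[Listening phase]\label{lm:listen}
Assume (O) and let $u=0$ during a phase. The controller can compute $\hat x\perp X^-$ such that $|x(H)-\hat x|_-\le Md$.
\end{lemma}

\begin{lemma}[Actuation phase]\label{lm:act}
Let $V\subset W$ be invariant with $E(V,W)$ unavoidable. Given any $\hat x\in\R^n$, the controller can generate a command during one phase, and compute a vector $\xi$, such that
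\begin{align}
\sup\|u\|+\|\xi\|&\le L\|\hat x\|,\label{eq:act1}\\
|\xi|_V&\le L|\hat x|_W+Md,\label{eq:act2}\\
\bigl|x(H)-\xi-e^{AH}(x(0)-\hat x)\bigr|_V&\le L\Delta\|\hat x\|+Md.\label{eq:act3}
\end{align}
\end{lemma}

Both lemmas are proved in the Appendix. During actuation, a small probe identifies the class of the mode in every frame, and a steering plan is abandoned when the answer changes. The controller runs a listening phase and an actuation phase for each pair $(V_{k-1},V_k)$, from $k=K$ down to $k=1$, and then repeats this cycle.

\section{Input-to-State Stability under two-sided Denial-of-Service}

\subsection{A necessary and sufficient condition}

Let $\beta_0$ be the least value of $-\operatorname{Re}\lambda$ over the eigenvalues of $A$ with $\operatorname{Re}\lambda<0$. Let $\lambda_0$ be the least real part of the remaining eigenvalues. An empty minimum is $+\infty$.

\begin{theorem}\label{th:main}
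For the system \eqref{eq:plant} with \eqref{eq:label}, the budget $\rho$ is tolerable if and only if (O) and (C) hold. More precisely:
\begin{enumerate}[label=(\alph*)]
\item If (O) and (C) hold, there is $\varepsilon>0$ such that, for all $\beta\in(0,\beta_0)$ and all $\zeta,\eta,\tau_D$, a controller with a constant sampling period achieves \eqref{eq:iss} on $\cD(\rho+\varepsilon\one,\zeta,\eta,\tau_D)$.
\item If (O) or (C) fails, then for all $\varepsilon>0$, $\tau_D>0$ and $\alpha<\lambda_0$ there are $\zeta,\eta$ with the following property. For every controller, some $x(0)$ and some $\sigma\in\cD(\rho+\varepsilon\one,\zeta,\eta,\tau_D)$ make $e^{-\alpha t}\|x(t)\|$ unbounded, with $w=0$ and $v=0$.
\end{enumerate}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

The criterion does not involve $\tau_D$: part (a) allows arbitrarily short average dwell times, and part (b) allows arbitrarily long ones. If $A$ has no eigenvalue on the imaginary axis, part (b) gives exponential divergence.

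\subsection{A finite test}

Condition (O) says that $(A,\col_{s\in R}C_s)$ is detectable for every sustainable $R$. For (C), let $V$ be invariant and $E$ unavoidable, and define
\begin{equation}\label{eq:rec}
X_0\coloneqq\R^n,\qquad X_{j+1}\coloneqq\bigcap_{s\in E}\gen{X_j\cap\cB_s(V)},\qquad\Phi_E(V)\coloneqq X_n .
\end{equation}
A \emph{barrier} is an invariant subspace $V$ with $X^-\subset V\ne\R^n$ such that $\Phi_E(V)=V$ for every unavoidable $E$.

\begin{proposition}\label{pr:test}
Start from $V=X^-$, and replace $V$ by $\Phi_E(V)$ whenever this enlarges $V$ for some unavoidable $E$. The procedure stops after at most $n$ replacements. Condition (C) holds if and only if it stops at $\R^n$. Otherwise it stops at a barrier.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

The test combines subspace recursions of the kind used in geometric control \cite{Won} with the nested fixed points used for games under fairness assumptions \cite{PPS}.

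\subsection{ISS under FSDoS and under individual budgets}

With one budget, the criterion can be checked mode by mode and does not depend on acknowledgments.

\begin{corollary}\label{cor:one}
If $n_b=1$, then $\rho$ is tolerable if and only if $(A,B_s,C_s)$ is stabilizable and detectable whenever $c(s)\le\rho$.
\end{corollary}

\begin{corollary}\label{cor:fsdos}
Consider the channel model with one actuator link and arbitrary budgets. Suppose that $A$ is not Hurwitz, $(A,B)$ is controllable, and every $C^i$ is nonzero. Without acknowledgments, $\rho$ is tolerable if and only if (O) holds and the set of FSDoS modes is not sustainable. With acknowledgments, that set is replaced by the set of modes with $\cJ=\emptyset$.
\end{corollary}

In particular, suppose that every $(A,C^i)$ is detectable and that the only budget limits FSDoS to a fraction $1/T$ of the time, as in \cite{BK}. The exact condition is then $1/T<1$.

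\begin{corollary}\label{cor:indiv}
In the channel model, let the budgets be the fractions $\rho^y_i,\rho^u_j\in[0,1]$ of time for which sensor $i$ and actuator $j$ may be blocked. Put
\begin{align*}
\cI^\circ&\coloneqq\{i:\rho_i^y<1\},\\
\cJ^\circ&\coloneqq\{j:\rho^y_i+\rho^u_j<1\text{ for some sensor }i\text{ linked to }j\}.
\end{align*}
Without acknowledgments, $\rho$ is tolerable if and only if the plant is detectable from the sensors in $\cI^\circ$ and stabilizable by the actuators in $\cJ^\circ$. With acknowledgments, the same holds with $\cJ^\circ\coloneqq\{j:\rho_j^u<1\}$.
\end{corollary}

The three corollaries are proved in the Appendix.

\begin{example}
Let $A=\operatorname{diag}(1,-1)$, $B=[1\ \,1]^\top$, $C^1=[1\ \,0]$ and $C^2=[0\ \,1]$, with $\rho^y=(0.9,0.3)$, $\rho^u=0.6$ and no acknowledgments. These budgets are tolerable. They cease to be tolerable if sensor 2 is removed, although it sees only the stable state. Its role is to reveal which commands arrive.
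\end{example}

\begin{example}\label{ex:dual}
Let $A=I\in\R^{2\times2}$, $S=\{1,2,3\}$, $\ell(s)=s$, $C_s=I$ and $B_s=b_s$, where $b_1,b_2,b_3$ are pairwise independent vectors. Each mode may occupy a fraction $\varrho\in[1/3,1)$ of the time. Every sustainable set has at least two modes, so its actuators are jointly controllable.

Nevertheless, the budget is tolerable exactly when $\varrho<1/2$. In that case every singleton is unavoidable, and $\{0\}\subset\im b_1\subset\R^2$ satisfies (C). If $\varrho\ge1/2$, every unavoidable set has at least two modes, so the first nonzero member of a chain would lie in two different lines. In contrast, the transposed system $B_s=I$, $C_s=b_s^\top$ satisfies (O) and (C) for every $\varrho\in[1/3,1)$.
\end{example}

\begin{remark}
The actuator in \cite{BK} holds its last value during DoS. Holding actuators fit \eqref{eq:plant} if they receive rate commands: append each held value $h_j$ to the state, with $\dot h_j=u_j$ on a free channel and $\dot h_j=0$ on a blocked one. Holding actuators that receive absolute values are not treated here.
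\end{remark}

\section{Resilient control logic without attack detection}\label{sec:silent}

Call the channel model \emph{silent} if $\ell$ is constant. A blocked sensor then delivers only noise, and the controller cannot directly tell this from a small output. In \cite{BK}, the decision is made with a fixed threshold. We use a threshold proportional to the estimated size of the state. Before applying it, the controller displaces the state so that every free sensor that sees unstable dynamics exceeds the threshold.

\begin{theorem}\label{th:silent}
A budget is tolerable in the silent channel model if and only if it is tolerable in the unacknowledged channel model. In that case, the conclusion of Theorem~\ref{th:main}(a) holds for a controller that receives only samples of $y$.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\section{Conclusion}

The tolerable budgets of two-sided multi-channel DoS have been characterized for linear plants whose blocked actuators apply zero. Measurements taken in different modes can be combined, which leads to an eigenvector test. Commands can be interrupted or lost unnoticed, which leads to a chain of invariant subspaces. The results decide feasibility only, and the controller may need a short sampling period and have a large ISS gain. Prescribed sampling periods, randomized controllers and holding actuators with absolute commands remain to be studied.

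\section*{Appendix}

\noindent\textit{Proof of Lemma~\ref{lm:recur}:}
For unavoidable $E$, the function
\[
p\mapsto\max\Bigl\{\sum_{s\in E}p_s,\ \max_k\Bigl(\sum_sp_sc_k(s)-\rho_k\Bigr)\Bigr\}
\]
is continuous and positive on the probability vectors on $S$. Let $3\varepsilon>0$ be its minimum over $p$ and $E$, and take $H>\zeta/\varepsilon$. For the occupation frequencies of $\sigma$ on an interval of length $H$, the second entry is at most $2\varepsilon$. Hence $\sigma$ spends time at least $3\varepsilon H$ in $E$. The interval splits into at most $1+\eta+H/\tau_D$ intervals of constancy, so $\delta\coloneqq3\varepsilon H/(1+\eta+H/\tau_D)$ works.
\hfill$\blacksquare$

\medskip
In the next two proofs, put
\[
F\coloneqq e^{A\Delta},\qquad G\coloneqq\int_0^\Delta e^{At}dt,\qquad O_s\coloneqq\col(C_s,C_sF,\dots,C_sF^{n-1}).
\]
For small $\Delta$, the matrix $A$ is a polynomial in $F$, and $G$ is an invertible polynomial in $A$. Therefore $\ker O_s=\ker O_sG=\cN_s$.

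\medskip\noindent\textit{Proof of Lemma~\ref{lm:listen}:}
Let $R$ be the set of modes that are held during a whole block of the phase. It meets every unavoidable set. By (O), the complexification of the invariant subspace $\bigcap_{s\in R}\cN_s$ contains no eigenvector with $\operatorname{Re}\lambda\ge0$. Thus
\begin{equation}\label{eq:joint}
\bigcap_{s\in R}\cN_s\subset X^- .
\end{equation}
Up to an error $Md$, the stacked samples $Y$ equal $Ox(H)$, where $O$ stacks the matrices $C_{\sigma(i\Delta)}e^{A(i\Delta-H)}$. This matrix is known from the labels and takes finitely many values. Each mode in $R$ provides $n$ consecutive samples, so $\ker O\subset X^-$. Take for $\hat x$ the orthogonal projection of $O^\dagger Y$ onto $(X^-)^\perp$, where $\dagger$ denotes the pseudoinverse.
\hfill$\blacksquare$

\medskip\noindent\textit{Proof of Lemma~\ref{lm:act}:}
\emph{Probing.} Put $a\coloneqq\Delta\|\hat x\|$, and number the periods of a frame from $0$ to $\nu$. In period $jn-1$, for $j=1,\dots,m$, send $ae_j$, where $e_j$ is the $j$th unit vector. Send zero in the other periods before period $\nu$. Call this signal $u^p$.

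For $j=0,\dots,m$, let $Y_j$ stack the samples $jn,\dots,jn+n-1$. By the Cayley--Hamilton theorem, $O_sF^n=\Psi O_s$ for a matrix $\Psi$ independent of $s$. In a clean frame with mode $s$,
\begin{equation}\label{eq:probe}
\|Y_j-\Psi Y_{j-1}-a\Sigma_se_j\|\le Md,\qquad\Sigma_s\coloneqq O_sGB_s,
\end{equation}
for $j=1,\dots,m$, whatever the state is. The \emph{answer} $\hat s$ of the frame is the mode with the current label for which $a\Sigma_{\hat s}$ is nearest to the matrix with columns $Y_j-\Psi Y_{j-1}$. Ties are broken by a fixed order on $S$.

Two modes are indistinguishable exactly when they have the same label and the same $\Sigma_s$. Hence there is $\kappa>0$, depending on $\Delta$, such that if $d<\kappa a$, the answer in every clean frame is the first member of the class of the true mode.

\emph{Steering.} The steering signal $u^c$ is zero outside the last period of each frame, and $u=u^p+u^c$. Write $\hat x=\hat x_W+\hat x_\perp$ with $\hat x_W\in W$ and $\hat x_\perp\perp W$. The controller runs the model
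\[
\dot\xi_W=A\xi_W+B_{\hat s}u^c,\qquad\xi_W(0)=\hat x_W,
\]
and returns $\xi\coloneqq\xi_W(H)+e^{AH}\hat x_\perp$.

For $s\in E(V,W)$, let $U'_s\coloneqq\{u\in U_s(V):B_su\in W\}$. Since $W\cap\cB_s(V)=V+B_sU'_s$, equation \eqref{eq:clear} says that the pair $(\bar A,\bar B)$ induced by $(A,B_s|_{U'_s})$ on $W/V$ is controllable.

If the first answer $\hat s$ of a block lies in $E(V,W)$, compute the least-norm values $u_1,\dots,u_{N_f}\in U'_{\hat s}$ of $u^c$ that bring $\xi_W$ into $V$ at the end of the block. Send them as long as the answers remain $\hat s$. After a different answer, or if the first answer is not in $E(V,W)$, use $u^c=0$ for the rest of the block. This keeps $\xi_W$ in $W$.

To bound the plan, let $\Gamma_i\coloneqq\int e^{\bar A(b-t)}\bar B\,dt$, where the integral is over the last period of frame $i$ and $t$ is measured from the start of the block. If $\bar\xi\in W/V$ is the initial model state of the block, then
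\[
u_i=-\Gamma_i^\top\Bigl(\sum_k\Gamma_k\Gamma_k^\top\Bigr)^{-1}e^{\bar Ab}\bar\xi .
\]
We have $\|\Gamma_i\|\le L\Delta$ and, as $\Delta\to0$,
\[
\frac1\Delta\sum_k\Gamma_k\Gamma_k^\top\to\frac1{\nu+1}\int_0^be^{\bar At}\bar B\bar B^\top e^{\bar A^\top t}dt>0 .
\]
Thus $\|u_i\|\le L\|\bar\xi\|$. The number of blocks does not depend on $\Delta$, so \eqref{eq:act1} holds for all answers, correct or not.

\emph{Errors.} The vector in \eqref{eq:act3} is $\tilde e(H)$, where
\begin{equation}\label{eq:err}
\dot{\tilde e}=A\tilde e+B_\sigma u^p+(B_\sigma-B_{\hat s})u^c+w,\qquad\tilde e(0)=0 .
\end{equation}
If $d\ge\kappa a$, then $\|\hat x\|\le Md$, and \eqref{eq:act2} and \eqref{eq:act3} follow from \eqref{eq:act1} and \eqref{eq:err}.

Let $d<\kappa a$. On some block, $\sigma$ is constant with value in $E(V,W)$, which is a union of classes. The plan of that block is completed. From then on $\xi_W\in V$ and all plans are zero, which proves \eqref{eq:act2}. In clean frames, $(B_\sigma-B_{\hat s})u^c\in V$. In the other frames, $u^c$ is nonzero for a total time of at most $N\Delta$. Since $\|u^p\|\le\Delta\|\hat x\|$, equation \eqref{eq:err} gives \eqref{eq:act3}.
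\hfill$\blacksquare$

\medskip\noindent\textit{Proof of Theorem~\ref{th:main}(a):}
If $A$ is Hurwitz, take $u=0$. Otherwise, let stage $k$ consist of a listening phase followed by an actuation phase for $(V_{k-1},V_k)$ that uses the resulting $\hat x$. Denote the states at the start and end of this stage by $x^{(k)}$ and $x^{(k-1)}$. Lemma~\ref{lm:listen} gives
\[
\|\hat x\|\le L|x^{(k)}|_-+Md,\qquad|\hat x|_{V_k}\le L|x^{(k)}|_{V_k}+Md .
\]
Since $X^-\subset V_{k-1}$, Lemma~\ref{lm:act} then gives
\begin{align*}
|x^{(k-1)}|_{V_{k-1}}&\le L|x^{(k)}|_{V_k}+L\Delta|x^{(k)}|_-+Md,\\
|x^{(k-1)}|_-+\sup\|u\|&\le L|x^{(k)}|_-+Md .
\end{align*}
Apply these for $k=K,\dots,1$, starting from $|x^{(K)}|_{V_K}=0$. Over one cycle, of length $T_c=2KH$,
\begin{equation}\label{eq:cycle}
|x(T_c)|_-\le L\Delta|x(0)|_-+Md,\qquad\sup\|u\|\le L|x(0)|_-+Md .
\end{equation}
Now fix $\Delta$ with $L\Delta\le e^{-\beta T_c}$. Iterating \eqref{eq:cycle} yields
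\[
\|u(t)\|+|x(t)|_-\le M\bigl(e^{-\beta t}\|x(0)\|+d\bigr).
\]
Since $\beta<\beta_0$, variation of constants gives the same bound for the spectral component of $x$ in $X^-$. By causality, the noise after time $t$ may be replaced by zero, so we may take $d=\|w_t\|_\infty+\|v_t\|_\infty$. This proves \eqref{eq:iss}.
\hfill$\blacksquare$

\medskip\noindent\textit{Proof of Proposition~\ref{pr:test}:}
The subspaces $X_j$ are invariant, nonincreasing, and contain $V$. They are constant once two consecutive ones agree, so $X_{n+1}=X_n$. For $s\in E$ this gives $X_n\subset\gen{X_n\cap\cB_s(V)}\subset X_n$. Hence $E\subset E(V,\Phi_E(V))$. The procedure therefore produces a chain as in (C) or stops at a barrier.

Suppose that both a chain and a barrier $V$ exist. Take the first $k$ with $V_k\not\subset V$, and use $E=E(V_{k-1},V_k)$ in \eqref{eq:rec}. If $V_k\subset X_j$, then for every $s\in E$,
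\[
V_k=\gen{V_k\cap\cB_s(V_{k-1})}\subset\gen{X_j\cap\cB_s(V)},
\]
so $V_k\subset X_{j+1}$. By induction $V_k\subset\Phi_E(V)=V$, a contradiction.
\hfill$\blacksquare$

\medskip
The attack for part (b) is built in \emph{rounds}. The first lemma keeps it within budget even though its modes depend on the controller. It adapts Blackwell's approachability argument \cite{Bla}.

\begin{applemma}\label{lm:budget}
Given $\varepsilon,\tau_D>0$ and any sufficiently large $P$, there are $\zeta,\eta$ and a rule that selects an unavoidable set $E_k$ from the attack before round $k$, with the following property. Suppose that each round $k$ lasts between $P$ and $nP$, has at most $n+2$ switches including its initial instant, and spends time at most $1$ outside $E_k$. Then $\sigma\in\cD(\rho+\varepsilon\one,\zeta,\eta,\tau_D)$.
\end{applemma}

\noindent\textit{Proof of Lemma~\ref{lm:budget}:}
Let $\bar c$ be the largest entry of the vectors $c(s)$, and take $P\ge\max\{2\bar c/\varepsilon,(n+2)\tau_D\}$. An interval of length $t$ meets at most $t/P+2$ rounds, so Assumption~\ref{as:freq} holds with $\eta=2n+4$.

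Let $D_k$ be the integral of $c(\sigma)-\rho-\varepsilon\one$ over round $k$. This integral, taken over any part of a round, has norm at most $\bar D\coloneqq nP\max_s\|c(s)-\rho-\varepsilon\one\|$. With a componentwise maximum, define
\[
q_0\coloneqq0,\quad q_{k+1}\coloneqq\max\{q_k+D_k,0\},\quad E_k\coloneqq\{s:q_k^\top(c(s)-\rho)\le0\}.
\]
Since $q_k\ge0$, every sustainable set meets $E_k$. Also
\[
q_k^\top D_k\le(\bar c-\varepsilon P)\,\one^\top q_k\le-\tfrac12\varepsilon P\|q_k\|,
\]
and therefore $\|q_{k+1}\|^2\le\|q_k\|^2-\varepsilon P\|q_k\|+\bar D^2$. Together with $\|q_{k+1}\|\le\|q_k\|+\bar D$, this gives $\|q_k\|\le\bar q\coloneqq\bar D^2/(\varepsilon P)+\bar D$ for all $k$. Finally,
\[
D_k+\dots+D_{l-1}\le q_l-q_k\le\bar q\one .
\]
Allowing for two incomplete rounds gives $\zeta=\bar q+2\bar D$.
\hfill$\blacksquare$

\medskip
The second lemma shows that a barrier lets the attacker enlarge the state while staying almost entirely in any prescribed unavoidable set.

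\begin{applemma}\label{lm:round}
Let $V$ be a barrier, $\alpha<\lambda_0$, $w=0$ and $v=0$. There is a norm on $Q\coloneqq\R^n/V$ such that the following holds for every sufficiently large integer $P$. For every controller, every initial state, every past attack and every unavoidable $E$, some round satisfying the requirements of Lemma~\ref{lm:budget} with $E_k=E$ at least doubles the norm of $e^{-\alpha t}x(t)$ in $Q$.
\end{applemma}

\noindent\textit{Proof of Lemma~\ref{lm:round}:}
Multiply $x,u,y$ by $e^{-\alpha t}$ and replace $A$ by $A-\alpha I$. This maps controllers to controllers, and it changes neither $\sim$ nor the subspaces in \eqref{eq:rec}. All eigenvalues of $A$ on $Q$ now have positive real part. A Lyapunov equation provides a Euclidean norm on $Q$ and a number $\gamma>1$ such that $\|e^{At}x\|\ge\gamma^{2t}\|x\|$ for $t\ge0$. If $Z\subset Q$ is invariant, then $e^{At}Z=Z$, so
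\begin{equation}\label{eq:expand}
|e^{At}x|_Z\ge\gamma^{2t}|x|_Z .
\end{equation}

Unless stated otherwise, states, subspaces and the maps $B_s$ are now taken in $Q$. Since $V$ is a barrier, \eqref{eq:rec} becomes
\[
X_0=Q,\qquad X_{j+1}=\bigcap_{s\in E}Z_{j,s},\qquad X_n=\{0\},
\]
where $Z_{j,s}\coloneqq\gen{X_j\cap B_sU_s(V)}$. There is a constant $L_0$ such that, for all $x$ and $u$,
\begin{align}
|x|_{X_{j+1}}&\le L_0\max_{s\in E}|x|_{Z_{j,s}},\label{eq:sn1}\\
|B_su|_{Z_{j,s}}&\le L_0\Bigl(|B_su|_{X_j}+\max_{s'\sim s}\|(B_{s'}-B_s)u\|\Bigr).\label{eq:sn2}
\end{align}
Indeed, both sides are seminorms, and the left side vanishes wherever the right side does. There are finitely many triples $(E,j,s)$ with $j<n$, so one $L_0$ serves for all.

\emph{Claim.} There is $\theta\in(0,1)$, independent of $P$, $E$, the controller and the past, with the following property. Call the current time $0$, let $j<n$, and put $r\coloneqq|x(0)|_{X_{j+1}}$. The attacker can achieve one of two outcomes:
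\begin{enumerate}[label=(\roman*)]
\item hold one mode of $E$ until some $t\in[0,P]$ with $|x(t)|_{X_j}\ge\theta r$;
\item hold one mode of $E$ until time $P$, except possibly on one interval of length at most $1$, and obtain $\|x(P)\|\ge\theta\gamma^Pr$.
\end{enumerate}

By \eqref{eq:sn1}, choose $s\in E$ such that $Z\coloneqq Z_{j,s}$ satisfies $z_0\coloneqq|x(0)|_Z\ge r/L_0$. Let $(x,u)$ be the closed-loop response when $s$ is held on $[0,P)$. For $i=0,\dots,P-1$, $t\in[i,i+1]$ and $s'\sim s$, define
\[
\bar u(t)\coloneqq\int_i^tu(\tau)\,d\tau,\qquad\phi_{s'}(t)\coloneqq\int_i^te^{A(t-\tau)}(B_{s'}-B_s)u(\tau)\,d\tau,
\]
\[
f_i\coloneqq\max_{t\in[i,i+1]}|x(t)|_{X_j},\qquad g_i\coloneqq\max_{s'\sim s}\ \max_{t\in[i,i+1]}\|\phi_{s'}(t)\| .
\]
Integrating the differential equations for $x$ and $\phi_{s'}$ gives
\begin{align*}
B_s\bar u(t)&=x(t)-x(i)-A\int_i^tx(\tau)\,d\tau,\\
(B_{s'}-B_s)\bar u(t)&=\phi_{s'}(t)-A\int_i^t\phi_{s'}(\tau)\,d\tau .
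\end{align*}
Since $X_j$ is invariant, \eqref{eq:sn2} yields $|B_s\bar u(t)|_Z\le L_0(2+\|A\|)(f_i+g_i)$. Integration by parts gives
\[
x(i+1)=e^Ax(i)+B_s\bar u(i+1)+\int_i^{i+1}Ae^{A(i+1-\tau)}B_s\bar u(\tau)\,d\tau .
\]
With \eqref{eq:expand}, we obtain a constant $L_1>0$, depending only on $L_0$ and $\|A\|$, such that
\begin{equation}\label{eq:key}
|x(i+1)|_Z\ge\gamma^2|x(i)|_Z-L_1(f_i+g_i).
\end{equation}
Put $\kappa_1\coloneqq(\gamma^2-\gamma)/(2L_1)$. There are three cases.

If $f_i,g_i\le\kappa_1\gamma^iz_0$ for all $i$, then \eqref{eq:key} and induction give $|x(i)|_Z\ge\gamma^iz_0$. In particular $\|x(P)\|\ge\gamma^Pz_0$.

If $f_i>\kappa_1\gamma^iz_0$ for some $i$, stop at a time where $f_i$ is attained. At that time $|x|_{X_j}\ge\kappa_1z_0$.

If $g_i>\kappa_1\gamma^iz_0$ for some $i$, let $g_i$ be attained at $(s',t)$. Consider the second attack that uses $s'$ on $[i,t)$ and $s$ elsewhere on $[0,P)$. Under the same command $u$, the two states in $\R^n$ differ by a vector in $\cN_s$ at all times. The outputs and labels therefore agree, and by uniqueness the controller does generate the same command. At time $P$, the states differ in $Q$ by $e^{A(P-t)}\phi_{s'}(t)$, whose norm is at least $\kappa_1\gamma^{P-1}z_0$. One of the two attacks thus gives $\|x(P)\|\ge\kappa_1\gamma^{P-1}z_0/2$.

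This proves the claim.

To form a round, assume that $x\ne0$ in $Q$, since otherwise any mode of $E$ can be held for time $P$. Apply the claim with $j=n-1$, so that $r=\|x\|$. After outcome (i), apply it again with $j$ reduced by one. End the round at the first outcome (ii). At $j=0$, outcome (i) is impossible because $X_0=Q$ and $r>0$. The round therefore has at most $n$ parts and meets the requirements of Lemma~\ref{lm:budget}. It multiplies $\|x\|$ by at least $\theta^n\gamma^P$, which exceeds $2$ for large $P$.
\hfill$\blacksquare$

\medskip\noindent\textit{Proof of Theorem~\ref{th:main}(b):}
If (C) fails, Proposition~\ref{pr:test} gives a barrier $V$. Take $x(0)\notin V$, choose $P$ large enough for both lemmas, and concatenate the rounds of Lemma~\ref{lm:round} with the sets $E_k$ of Lemma~\ref{lm:budget}. The attack is admissible with $\zeta,\eta$ independent of the controller, and $e^{-\alpha t}x(t)$ is unbounded.

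If (O) fails, there is an eigenpair $(\lambda,z)$ with $\operatorname{Re}\lambda\ge\lambda_0$ such that $R\coloneqq\{s:C_sz=0\}$ is sustainable. We may assume $\operatorname{Re}z\ne0$. In round $k$, hold a mode of $R\cap E_k$ for time $P$. The initial states $0$ and $\operatorname{Re}z$ then produce the same outputs and commands. The two trajectories differ by $\operatorname{Re}(e^{\lambda t}z)$, so $e^{-\alpha t}\|x(t)\|$ is unbounded for one of them.

Since $\lambda_0\ge0$, we can take $\alpha=-\beta$ for any $\beta>0$. Hence $\rho$ is not tolerable.
\hfill$\blacksquare$

\medskip\noindent\textit{Proof of Corollary~\ref{cor:one}:}
The unavoidable sets are the supersets of $E_0\coloneqq\{s:c(s)\le\rho\}$. Thus (O) says that every mode in $E_0$ is detectable. If (C) holds and $s\in E_0$, then $V_k\subset V_{k-1}+\gen{\im B_s}$ for all $k$, so $(A,B_s)$ is stabilizable. Conversely, detectability gives $\cN_s\subset X^-$ and hence $U_s(X^-)=\R^m$. A detectable and stabilizable mode therefore clears $\R^n$ over $X^-$.
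\hfill$\blacksquare$

\medskip\noindent\textit{Proof of Corollary~\ref{cor:fsdos}:}
By \eqref{eq:heard}, a mode with $\cJ^*(s)\ne\emptyset$ clears $\R^n$ over $X^-$. A mode with $\cJ^*(s)=\emptyset$ clears $W$ over $V$ only if $W=V$. So (C) holds exactly when $\{s:\cJ^*(s)=\emptyset\}$ is not sustainable. By controllability, every sensor is linked to the actuator, which identifies this set in both models.
\hfill$\blacksquare$

\medskip\noindent\textit{Proof of Corollary~\ref{cor:indiv}:}
The set $\{s:i\in\cI\}$ is unavoidable for $i\in\cI^\circ$, so detectability from $\cI^\circ$ implies (O). If $\rho_i^y+\rho_j^u<1$, the modes in which $i$ and $j$ are both free form an unavoidable set. In both models, therefore, $\{s:j\in\cJ^*(s)\}$ is unavoidable for $j\in\cJ^\circ$. Write $\cJ^\circ=\{j_1,\dots,j_K\}$ and put $V_k\coloneqq V_{k-1}+\gen{\im B^{j_k}}$. By \eqref{eq:heard}, stabilizability by $\cJ^\circ$ implies (C).

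Conversely, for $\omega\in[0,1)$, let $s(\omega)$ block sensor $i$ when $\omega<\rho_i^y$ and actuator $j$ when $\omega\ge1-\rho_j^u$. A uniformly distributed $\omega$ meets every budget, so these modes form a sustainable set $R$. Every $s\in R$ has $\cI\subset\cI^\circ$ and $\cJ^*(s)\subset\cJ^\circ$. Since $R$ meets every unavoidable set, (O) implies detectability from $\cI^\circ$. Likewise, (C) implies $V_k\subset V_{k-1}+\sum_{j\in\cJ^\circ}\gen{\im B^j}$ for all $k$, and hence stabilizability by $\cJ^\circ$.
\hfill$\blacksquare$

\medskip\noindent\textit{Proof of Theorem~\ref{th:silent}:}
A silent controller is an unacknowledged controller that ignores the labels, which proves necessity. For sufficiency, assume (O) and (C) for the unacknowledged model, and let $A$ not be Hurwitz. It suffices to construct a cycle that satisfies \eqref{eq:cycle} without using labels. We keep the conventions of Section~\ref{sec:policy}.

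\emph{Shifting the state.} The estimate \eqref{eq:probe} does not use the label, and the $j$th block column of $\Sigma_s$ is nonzero exactly when $j\in\cJ^*(s)$. Choose the answer among all modes. If $d<\kappa a$, then $\cJ^*(\hat s)=\cJ^*(s)$ in clean frames. By \eqref{eq:heard}, the proof of Lemma~\ref{lm:act} applies with $U'_s$ restricted to commands supported on $\cJ^*(s)$. Now $(B_\sigma-B_{\hat s})u^c=0$ in clean frames, so \eqref{eq:act3} holds with $\|\cdot\|$ in place of $|\cdot|_V$.

Given $z\in\R^n$, run the actuation phases for $k=K,\dots,1$ consecutively. Start with $\hat x=-e^{-AKH}z$, and use each returned $\xi$ as the next $\hat x$. By \eqref{eq:act2}, the last $\xi$ satisfies $|\xi|_-\le Md$. Summing the errors \eqref{eq:act3} gives
\begin{equation}\label{eq:shift}
|x(KH)-e^{AKH}x(0)-z|_-\le L\Delta\|z\|+Md,\qquad\sup\|u\|\le L\|z\| .
\end{equation}
Call this operation a \emph{shift by $z$}.

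\emph{Readings.} Let $\cN^i$ be the unobservable subspace of $(A,C^i)$, and let $\Pi_i$ be the orthogonal projection with kernel $\cN^i+X^-$. Sensors with $\Pi_i=0$ are used only for probing and are ignored below. During a phase with $u=0$, use the first $n$ samples of sensor $i$ in frame $f$ to estimate the state at the end of the phase by least squares, as if the sensor were free. Apply $\Pi_i$ and call the result $z_{if}$. In a clean frame, $z_{if}$ is within $Md$ of $\Pi_ix(H)$ if the sensor is free, and within $Md$ of zero otherwise.

Take $N_f\ge2N+1$, and call a sensor \emph{persistent} if it is free on a block of constant mode in the phase. Invariant subspaces split along the spectral subspaces of $A$. Hence \eqref{eq:joint} shows that the kernels of the $\Pi_i$ of the persistent sensors intersect in $X^-$.

\emph{The cycle.} First use one phase with $u=0$, ending at $t_1=H$. Let $r$ be the maximum over $i$ of the $(N+1)$th largest value of $\|z_{if}\|$. At most $N$ frames are not clean, so
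\begin{equation}\label{eq:size}
r\le|x(t_1)|_-+Md,\qquad|x(t_1)|_-\le Lr+Md .
\end{equation}
Fix $x_*$ with $\|\Pi_ix_*\|\ge1$ for all $i$. It exists because finitely many proper subspaces do not cover $\R^n$. Shift by $\Lambda re^{-AH}x_*$, and then use a second phase with $u=0$, ending at $t_2$. By \eqref{eq:shift} and \eqref{eq:size},
\[
\|\Pi_ix(t_2)\|\ge(\Lambda-L-L\Delta\Lambda)r-Md\ge2r-Md
\]
for every $i$, provided that the constant $\Lambda$ is first chosen large and $\Delta$ is then chosen small. Also $|x(t_2)|_-\le Lr+Md$.

In the second phase, discard the readings with $\|z_{if}\|\le r$. Retain the sensors that have at least $2N+1$ readings left, and let $z_i$ be the coordinatewise median of those readings. Let $\hat x$ be the least-norm least-squares solution of the equations $\Pi_i\hat x=z_i$, or zero if no sensor is retained. Clean frames form a strict majority in every median, so $\|\hat x\|\le Lr+Md$. We claim that
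\begin{equation}\label{eq:silentest}
|x(t_2)-\hat x|_-\le Md .
\end{equation}
Let $M_1$ be sufficiently large. If $r>M_1d$, a clean reading survives exactly when its sensor is free. Then all persistent sensors are retained and every $z_i$ is within $Md$ of $\Pi_ix(t_2)$, which gives \eqref{eq:silentest}. If $r\le M_1d$, both $|x(t_2)|_-$ and $\|\hat x\|$ are at most $Md$, and \eqref{eq:silentest} holds again.

Finally, shift by $-e^{AKH}\hat x$. Equations \eqref{eq:shift}--\eqref{eq:silentest} give \eqref{eq:cycle} with $T_c=(2K+2)H$. The end of the proof of Theorem~\ref{th:main}(a) then gives \eqref{eq:iss}.
\hfill$\blacksquare$

\end{document}
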